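\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathop{\bf E\/}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\Rdim}{\mathrm{Rdim}}
\newcommand{\clip}{\mathrm{clip}}

\title{A Dichotomy for Statistical Indistinguishability\\ of Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

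\begin{document}
\maketitle

\begin{abstract}
Two parties run one learning rule on independent samples. Does it matter which statistical distance they use to compare their output distributions? Kalavasis, Karbasi, Moran and Velegkas defined indistinguishability for an arbitrary dissimilarity measure. For the Total Variation (TV) distance, they proved it equivalent to approximate differential privacy in PAC learning. We determine how far this equivalence extends. For every measure that obeys the data processing inequality and a mild regularity condition, indistinguishability is equivalent either to approximate or to pure differential privacy. The values of the measure on a three-point space decide which. In particular, the TV equivalence extends to an $f$-divergence if and only if that divergence is bounded.

We then give matching upper and lower bounds on the sample complexity. For every class of bounded Littlestone dimension and representation dimension $R$, the KL, R\'enyi, $\chi^2$ and max divergences cost $\Theta(\log R)$, $\Theta(\log^3R)$, $\Theta(R)$ and $\Theta(R^2)$ samples, respectively. If the KL divergence only has to be small with high probability, the cost is $\Theta((\log^*R)^2)$.
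\end{abstract}

\section{Introduction}

A scientific finding should survive a repetition of the experiment on fresh data. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS22} formalized this for learning algorithms: two runs with independent samples and shared random bits should return the same hypothesis. Kalavasis, Karbasi, Moran and Velegkas \cite{KKMV23} proposed a version that refers only to the two output distributions and lets the analyst choose how to compare them. This paper studies the consequences of that choice.

As in the equivalence theorems of \cite{KKMV23}, the domain $\calX$ is countable throughout. A \emph{learning rule} $A$ maps a sample $S\in(\calX\times\{0,1\})^n$, $n\ge1$, to a Borel probability measure $A(S)$ on $\{0,1\}^\calX$, called the posterior. A distribution $\calD$ over labeled examples is \emph{realizable} by a nonempty class $\calH\subseteq\{0,1\}^\calX$ if some $c\in\calH$ has misclassification probability $\err_\calD(c)=0$. The rule is \emph{$(\alpha,\beta)$-accurate} if, for every realizable $\calD$,
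\[
\Pr_{S\sim\calD^n,\,h\sim A(S)}[\err_\calD(h)>\alpha]\le\beta .
\]

\paragraph{Indistinguishability.} A \emph{dissimilarity measure} $d$ assigns a value in $[0,\infty]$ to each ordered pair of probability measures on a common standard Borel space.

\begin{definition}[Indistinguishability \cite{KKMV23}]\label{def:ind}
An $n$-sample rule $A$ is $\rho$-indistinguishable with respect to $d$ if every distribution $\calD$ over labeled examples satisfies
\[
\E_{S,S'\sim\calD^n}[d(A(S),A(S'))]\le\rho ,
\]
where $S,S'$ are independent. We call $\calH$ \emph{$d$-learnable} if it has an $(\alpha,\beta)$-accurate rule with this property for all $\alpha,\beta,\rho\in(0,1)$.
\end{definition}

\paragraph{Differential Privacy.} Approximate and pure differential privacy (DP) lead to different families of learnable classes. A class is learnable with approximate DP if and only if its Littlestone dimension $\Ldim(\calH)$ is finite \cite{ABLMM22}. It is learnable with pure DP if and only if the following quantity is finite \cite{BNS19}.

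\begin{definition}[Representation Dimension]
Let $G_\calD=\{h:\err_\calD(h)\le1/4\}$. Then $\Rdim(\calH)$ is the infimum of all $r$ for which a single distribution $\calP$ over hypotheses has $\calP(G_\calD)\ge e^{-r}$ for every realizable $\calD$.
\end{definition}

This is the dimension of \cite{BNS19}, up to an additive constant and the base of the logarithm. Feldman and Xiao \cite{FX15} proved that $\Ldim=O(1+\Rdim)$. They also proved that the indicators of lines in $\mathbb F_q^2$, for $q$ prime, have $\Ldim=2$ and $\Rdim=\Theta(\log q)$. Taking the lines of all these planes together, on disjoint domains, gives a class with $\Ldim=2$ and $\Rdim=\infty$.

The results of \cite{KKMV23} show that the TV-learnable classes are exactly those of finite Littlestone dimension. That paper also names the KL and R\'enyi divergences as instances of Definition~\ref{def:ind}, but does not characterize them.

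\begin{question}\label{q}
For which measures $d$ does the equivalence with approximate DP hold? For the others, which classes are learnable, and with how many samples?
\end{question}

\subsection{Regular Dissimilarity Measures}

We study the measures under which post-processing cannot make two distributions look less alike.

\begin{definition}[Regular Dissimilarity]
A dissimilarity measure $d$ is \emph{regular} if the following hold.
\begin{enumerate}
\item (Data processing.) $d(KP,KQ)\le d(P,Q)$ for every Markov kernel $K$.
\item On each finite set, $d$ is lower semicontinuous and vanishes exactly when $P=Q$. It is finite and continuous at pairs of distributions with full support.
\end{enumerate}
\end{definition}

Every $f$-divergence with $f:(0,\infty)\to\mathbb R$ strictly convex at $1$ is regular. So is the R\'enyi divergence $D_a$ of every order $a\in(0,\infty]$, including $\KL=D_1$ and the max-divergence $D_\infty$ (see \cite{vEH14}). Regularity is preserved by finite sums, maxima and minima, and by swapping the arguments. It is also preserved by the truncation $\min\{d,1\}$. Truncation turns Definition~\ref{def:ind} into the requirement that $d$ be small \emph{with high probability}. The Wasserstein distance depends on a metric on hypotheses and is not covered.

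The following warmup shows why unbounded measures behave differently from TV.

\begin{proposition}[One Step]\label{prop:one}
If $A$ is an $n$-sample $\rho$-indistinguishable rule, then for any two distributions $\calD,\calD'$,
\[
\E_{S\sim\calD^n,\,S'\sim\calD'^n}[d(A(S),A(S'))]\le4^n\rho .
\]
\end{proposition}
\begin{proof}
Apply Definition~\ref{def:ind} to $(\calD+\calD')/2$. Its $2n$-fold product is at least $4^{-n}\,\calD^n\otimes\calD'^n$ pointwise.
\end{proof}

For TV this is vacuous once $4^n\rho\ge1$. For KL it ties together the posteriors on unrelated populations. It does not settle Question~\ref{q}: we will see that the equivalence also fails for some bounded measures.

\subsection{Summary of Contributions}

\begin{itemize}
\item In Section~\ref{sec:dich}, we characterize $d$-learnability for every regular $d$. Only two answers occur, finite Littlestone dimension and finite representation dimension. An explicit test on three points tells them apart.
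\item In Section~\ref{sec:rates}, we determine the sample complexity for the standard divergences, both in expectation and with high probability. The bounds are tight up to constant factors for every class of bounded Littlestone dimension. Lines over a finite field already exhibit seven different growth rates.
\end{itemize}

\subsection{Related Work}

\paragraph{Equivalences Between Stability Notions.} Replicability, TV indistinguishability and approximate DP were connected in \cite{KKMV23,BGH23}. The work closest to ours is that of Moran, Schefler and Shafer \cite{MSS23}. They compare the posterior with a prior under several specific measures, and sort the resulting notions into an approximate DP family and a pure DP family. Their dividing line is whether the prior may depend on $\calD$. In particular, KL stability with a distribution-dependent prior characterizes finite Littlestone dimension. Definition~\ref{def:ind} is distribution-dependent for every $d$, yet we show that its KL instance belongs to the pure DP family. To our knowledge, neither a classification of all regular measures nor the tight rates for unbounded divergences in Section~\ref{sec:rates} was known.

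\paragraph{Generalization.} High-probability indistinguishability for $D_\infty$ is the two-sample form of perfect generalization with $\delta=0$. Cummings et al.\ \cite{CLNRW16} introduced that notion and converted perfectly generalizing learners into private ones. For KL, the expectation in Definition~\ref{def:ind} is the symmetrized KL information between sample and output, which governs the generalization error of the Gibbs algorithm \cite{ABTRW21}. The lower bounds of \cite{BGH23} for perfect generalization use problems of growing dimension. Ours apply at Littlestone dimension two.

\paragraph{Techniques from Differential Privacy.} We use several existing ideas. Reductions to small extremal pairs of distributions appear in \cite{KOV15}. Our stable lists (Lemma~\ref{lem:list}) adapt the irreducibility argument of Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM21} and its refinement by Lyu \cite{Lyu25}. The minimax step in Lemma~\ref{lem:prior} follows \cite{FX15}. We prove the versions that we need. Our chain lemma plays the role that group privacy plays in \cite{BNS19}. Our smoothed learner generalizes the exponential mechanism \cite{MT07}, and doubly exponential tails were used for R\'enyi-type privacy in \cite{BDRS18}.

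\section{Indistinguishability and Differential Privacy}\label{sec:dich}

On the set $\{0,1,*\}$, let $E^y_\delta$ put mass $\delta$ on $y\in\{0,1\}$ and the rest on $*$. Let $E_*$ be the point mass at $*$. Write $\bar d(P,Q)=d(P,Q)+d(Q,P)$ and
\[
g_1(\delta)=\bar d(E^0_\delta,E_*),\qquad g_2(\delta)=d(E^0_\delta,E^1_\delta).
\]

\begin{definition}[Tolerance]
A regular measure is \emph{tolerant} if
\begin{enumerate}
\item[(T1)] $g_1(\delta)\to0$ as $\delta\to0$, and
\item[(T2)] $g_2(\delta)<\infty$ for every $\delta<1$.
\end{enumerate}
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $d$ be regular and $\calH\subseteq\{0,1\}^\calX$.
\begin{enumerate}
\item If $d$ is tolerant, then $\calH$ is $d$-learnable if and only if $\Ldim(\calH)<\infty$.
\item If $d$ is not tolerant, then $\calH$ is $d$-learnable if and only if $\Rdim(\calH)<\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}
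For a regular $f$-divergence, indistinguishable learning is equivalent to approximate DP learning if the divergence is bounded, and to pure DP learning otherwise. For $D_a$, it is equivalent to approximate DP learning if $a<1$, and to pure DP learning if $a\ge1$.
\end{corollary}
\begin{proof}
If $f(0^+)$ and $\lim_{t\to\infty}f(t)/t$ are both finite, the divergence is at most a constant times TV, so it is tolerant. Otherwise $g_1(\delta)=\infty$ for all $\delta>0$. The latter also holds for $D_a$ with $a\ge1$. For $a<1$ we have $g_1(\delta)=g_2(\delta)=\ln(1-\delta)/(a-1)$.
\end{proof}

Condition (T1) only controls pairs in which one distribution nearly dominates the other. Closeness in TV does not give this, so the first case of Theorem~\ref{thm:dich} needs a stronger learner.

\begin{proposition}[Nested Posteriors]\label{prop:nested}
For all $L,\alpha,\beta$ there is $\sigma\in(0,1)$ with the following property. Let $\Ldim(\calH)\le L$ and $\delta,\nu\in(0,1)$. Then $\calH$ has an $(\alpha,\beta)$-accurate rule $A$ such that, for every $\calD$,
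\[
\Pr_{S,S'\sim\calD^n}\big[A(S')\ge(1-\delta)A(S)\ \text{ or }\ A(S)\ge(1-\delta)A(S')\big]\ge1-\nu .
\]
Every posterior puts mass at least $\sigma$ on the all-zero hypothesis. The sample size depends only on $L,\alpha,\beta,\delta,\nu$.
\end{proposition}

\paragraph{Proof Sketch of Theorem~\ref{thm:dich}.} Our learners score each hypothesis by how often it appears in short lists computed from separate batches of data. Cutting the ranking at a gap in the scores makes the supports of two runs nested, which leads to Proposition~\ref{prop:nested}. When $\Rdim(\calH)$ is finite, we instead replace each listed hypothesis by a distribution of bounded density with respect to one prior.

Suppose that (T1) fails. We join a typical sample to one of two fixed samples by a chain of bounded length along which $d$ stays small. No step can erase the mass of the good hypotheses, so two fixed posteriors represent the class. Suppose that (T2) fails. Then Proposition~\ref{prop:one} shows that, among any two populations, the output on one is sometimes good for the other. A symmetric zero-sum game turns this into a single prior. The full proof is in Appendix~\ref{app:dich}.

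\begin{remark}[Both Conditions Are Needed]
The measure $\min\{\KL(P\|Q),1\}$ satisfies only (T2). The measure $\min\{\KL(P\|Q),\KL(Q\|P)\}$ satisfies only (T1). Each is therefore equivalent to pure DP, while the minimum of the two is equivalent to approximate DP.
\end{remark}

\section{Sample Complexity of Indistinguishable Learners}\label{sec:rates}

Measures on the pure DP side of the dichotomy learn the same classes at very different costs.

\begin{theorem}[Tight Rates]\label{thm:rates}
Fix $\alpha,\beta\in(0,1/4]$, $\rho\in(0,1/40]$ and an integer $L$. Let $\Ldim(\calH)\le L$ and $R=3+\Rdim(\calH)<\infty$. The least sample size of an $(\alpha,\beta)$-accurate $\rho$-indistinguishable rule for $\calH$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
$d$ & with respect to $d$ & with respect to $\min\{d,1\}$\\ \hline
any tolerant measure, e.g., $\mathrm{TV}$ & $\Theta(1)$ & $\Theta(1)$\\
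$\KL$ & $\Theta(\log R)$ & $\Theta((\log^*R)^2)$\\
$D_a$, $1<a<\infty$ & $\Theta(\log^3R)$ & $\Theta(\log^2R)$\\
$\chi^2$ & $\Theta(R)$ & $\Theta(\log^2R)$\\
$D_\infty$ & $\Theta(R^2)$ & $\Theta(R^2)$
\end{tabular}
\end{center}
The constants in the upper bounds depend only on $d,\alpha,\beta,\rho,L$. Those in the lower bounds depend only on $d$. The lower bounds hold even if indistinguishability is required only for realizable distributions.
\end{theorem}

For lines in $\mathbb F_q^2$, the theorem applies with $L=2$ and $R=\Theta(\log q)$. A constant number of samples suffices for TV, whereas KL needs $\Theta(\log\log q)$ and $D_2$ needs $\Theta((\log\log q)^3)$.

\paragraph{Proof Sketch of Theorem~\ref{thm:rates}.} For any $J\ge2$, the chain above can be taken to have $J$ steps, each of dissimilarity at most $32\rho e^{10n/J^2}$. For $D_a$, a step multiplies the logarithm of the inverse mass of $G_\calD$ by a constant and adds the dissimilarity. Hence $\log R=O(J+n/J^2)$, and $J\approx n^{1/3}$ gives the cubic rate. For the upper bounds, a hypothesis at rescaled distance $x$ below a high score gets weight proportional to $e^{-\ell(x)}$. We choose $\ell$ to grow as fast as the divergence permits under subgaussian fluctuations of $x$. For $D_a$ this is $\ell(x)\approx\exp(x^{2/3})$. The full proof is in Appendix~\ref{app:rates}.

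\begin{remark}[Expectation vs.\ High Probability]
For TV, the two versions of the definition are interchangeable \cite{KKMV23}. For KL, no fixed tower of exponentials in the high-probability sample complexity bounds the sample complexity in expectation.
\end{remark}

\begin{remark}[Dependence on the Parameters]
Our upper bounds use lists of size doubly exponential in $L$, and we have not optimized this dependence. The constants cannot all be independent of the class. For example, the class of all functions on $L$ points has $R=O(L)$ and needs $\Omega(L)$ samples even without a stability constraint.
\end{remark}

\section{Conclusion}

Among regular measures, the equivalence of \cite{KKMV23} holds exactly for the tolerant ones, and all others characterize pure DP. We leave the following questions open.
\begin{enumerate}
\item Can the upper bounds of Theorem~\ref{thm:rates} be made polynomial in the Littlestone dimension?
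\item Suppose that $d$ satisfies (T1) but not (T2), and indistinguishability is required only for realizable distributions. Which classes are learnable? This is the only case in which we use unrealizable distributions to bound $\Rdim$.
\end{enumerate}

\appendix

\section{Preliminaries}

Write $\clip(z)=\min\{1,\max\{0,z\}\}$. Inequalities between measures hold on every event. Data processing implies that $d$ is unchanged by relabeling outcomes or adding outcomes of mass zero.

\paragraph{Learning Theory.} The Littlestone dimension is the largest depth of a complete binary decision tree, querying points of $\calX$, in which every leaf is reached by a member of the class. We set $\Ldim(\emptyset)=-1$. It is at least the VC dimension. We use the following result.

\begin{lemma}[TV Indistinguishability $\Rightarrow$ Finite Littlestone Dimension \cite{KKMV23}]\label{lem:kkmv}
Suppose that $\calH$ has an $(\alpha,\beta)$-accurate rule that is $\rho$-indistinguishable with respect to $\mathrm{TV}$, where $\alpha<1/2$, $\rho<1$ and $\beta<\frac{1-\rho}{1+\rho}$. Then $\Ldim(\calH)<\infty$.
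\end{lemma}

\paragraph{Extremal Pairs.} For regular $d$ and $\eps>0$, let
\[
\omega(\eps)=d\Big(\Ber\big(\tfrac{e^\eps}{1+e^\eps}\big),\Ber\big(\tfrac1{1+e^\eps}\big)\Big).
\]
By regularity, $\omega$ is finite and tends to $0$ as $\eps\to0$.

\begin{lemma}\label{lem:pairs}
Let $d$ be regular and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $Q\ge(1-\delta)P$, then $\bar d(P,Q)\le g_1(\delta)$.
\item[(b)] If $P,Q\ge(1-\delta)V$ for a probability measure $V$, then $d(P,Q)\le g_2(\delta)$.
\item[(c)] If $e^{-\eps}Q\le P\le e^\eps Q$, then $d(P,Q)\le\omega(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply data processing with the following kernels. For (a), send $*$ to $P$ and $0$ to $(Q-(1-\delta)P)/\delta$. For (b), send $*$ to $V$, $0$ to $(P-(1-\delta)V)/\delta$, and $1$ to $(Q-(1-\delta)V)/\delta$. For (c), send $1$ to $(e^\eps P-Q)/(e^\eps-1)$ and $0$ to $(e^\eps Q-P)/(e^\eps-1)$.
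\end{proof}

\section{Useful Subroutines}

\subsection{Stable Lists}

Call $h\in\{0,1\}^\calX$ \emph{$\xi$-approximable} if for every distribution $\mu$ on $\calX$ some $c\in\calH$ has $\mu(c\ne h)\le\xi$.

\begin{lemma}[Adaptation of \cite{GGKM21,Lyu25}]\label{lem:list}
Let $\Ldim(\calH)\le L$ and $\xi\in(0,1)$. There are $m,M\ge1$, depending only on $L,\xi$, and a deterministic map from samples of size $m$ to lists of at most $M$ hypotheses with the following properties.
\begin{enumerate}
\item[(a)] Every listed hypothesis is $\xi$-approximable.
\item[(b)] For every realizable $\calD$ there is $h^\star$ such that, with probability at least $9/10$, the list contains $h^\star$ and all its members have error at most $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $V\subseteq\calH$ and $F\subseteq\calX$, let $V[h,F]$ consist of the members of $V$ that agree with $h$ on $F$. The sets $\{c\ne h\}$, $c\in\calH$, have VC dimension at most $L$. By the $\eps$-net theorem there is thus $K=K(L,\xi)\ge1$ such that, for all $h$ and $\mu$, some $F$ with $|F|\le K$ satisfies
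\begin{equation}\label{eq:net}
\mu(c\ne h)\le\xi/2\qquad\text{for all }c\in\calH[h,F].
\end{equation}

A decision tree partitions $V$ into the subclasses that reach its leaves. Let $r_p(V)$ be the minimum, over trees of depth at most $p$, of the largest Littlestone dimension of these subclasses. For nonempty $V$ it lies in $\{0,\dots,L\}$. It is nondecreasing in $V$ and nonincreasing in $p$.

If $r\ge0$ and $\Ldim(G)\le r$, then for each $x$ at most one label $y$ has $\Ldim(\{c\in G:c(x)=y\})\ge r$. Let $f_{G,r}(x)$ be that label, or $0$ if there is none.

Set $p_0=0$ and $p_{i+1}=2p_i+K$. Call $h$ \emph{$(V,i)$-essential} if $V\neq\emptyset$ and
\[
\Ldim(V[h,F])\ge r_{p_i}(V)\qquad\text{whenever }|F|\le p_i+K.
\]
There are at most $2^{p_i}$ such functions. Indeed, fix a tree attaining $r=r_{p_i}(V)$, and let $G$ be the subclass at the leaf that $h$ reaches. Taking $F$ to be the queries on that path together with one arbitrary point shows that $h=f_{G,r}$. Moreover, $V[h,F]$ is nonempty when $|F|\le K$. By \eqref{eq:net}, under any $\mu$ an essential $h$ is within $\xi/2$ of a member of $V$.

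Let $\eps_i=\frac\xi2(1-\frac i{L+1})$ for $0\le i\le L+1$. For $i\le L$, let $\widehat V_i$ contain the concepts of empirical error at most $(\eps_i+\eps_{i+1})/2$. The list consists of all $(\widehat V_i,i)$-essential functions for $0\le i\le L$. Its size is at most $M=\sum_{i\le L}2^{p_i}$, and (a) holds.

For (b), let $V_i=\{c\in\calH:\err_\calD(c)\le\eps_i\}$, which is nonempty. The $L+2$ numbers $r_{p_i}(V_i)$ are nonincreasing, so $r_{p_i}(V_i)=r_{p_{i+1}}(V_{i+1})=r$ for some $i\le L$. We claim that some $h^\star$ has $\Ldim(V_{i+1}[h^\star,F])\ge r$ for all $|F|\le p_i+K$.

Suppose not, and take a tree attaining $r_{p_i}(V_i)$. At each leaf, let $G$ be the part of $V_{i+1}$ that reaches it, so that $\Ldim(G)\le r$. Choose $F$ with $|F|\le p_i+K$ and $\Ldim(V_{i+1}[f_{G,r},F])<r$, and extend the leaf by querying all of $F$. The part of $G$ that agrees with $f_{G,r}$ on $F$ has dimension below $r$ by the choice of $F$. Every other part has dimension below $r$ by the definition of $f_{G,r}$. The new tree has depth at most $p_{i+1}$, contradicting $r_{p_{i+1}}(V_{i+1})=r$.

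By uniform convergence, for $m=m(L,\xi)$ we have $V_{j+1}\subseteq\widehat V_j\subseteq V_j$ for all $j\le L$ with probability at least $9/10$. On this event, monotonicity gives $r_{p_i}(\widehat V_i)=r$, so $h^\star$ is listed. Every listed function is within $\xi/2$ of a member of $V_0$ under the marginal of $\calD$, so its error is at most $\xi$.
\end{proof}

\subsection{Scores}

Split a sample of size $n=km$ into $k$ batches and compute the list of each. The \emph{score} $s(h)$ is the fraction of lists containing $h$. Thus $\sum_hs(h)\le M$. Primes denote the corresponding quantities for an independent sample, and $\Delta=\sup_h|s(h)-s'(h)|$.

\begin{lemma}\label{lem:score}
For every $\calD$ and $z>0$,
\[
\Pr\big[\Delta\ge\sqrt{2M/k}+z\big]\le e^{-kz^2}.
\]
If $\calD$ is realizable, then with probability at least $1-400M/k$ some hypothesis has score above $2/3$, and every hypothesis with score above $1/6$ has error at most $\xi$.
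\end{lemma}
\begin{proof}
Only countably many hypotheses are ever listed. With $p(h)=\E s(h)$, we have $\E\|s-p\|_2^2\le\sum_hp(h)/k\le M/k$. Hence $\E\Delta\le\sqrt{2M/k}$. Changing one of the $2k$ batches changes $\Delta$ by at most $1/k$, so McDiarmid's inequality gives the first claim.

By Markov's inequality, $\|s-p\|_\infty<1/20$ with probability at least $1-400M/k$. For realizable $\calD$, Lemma~\ref{lem:list} gives $p(h^\star)\ge9/10$, and $p(h)\le1/10$ whenever $\err_\calD(h)>\xi$. The second claim follows.
\end{proof}

\subsection{The Smoothed Learner}\label{app:smooth}

In this subsection $\Ldim(\calH)\le L$ and $R=3+\Rdim(\calH)<\infty$.

\begin{lemma}[Adaptation of \cite{FX15}]\label{lem:prior}
For $\xi\in(0,1/12]$ there are an integer $t=t(\xi)$ and a prior $\calP$ with the following property. For every $\xi$-approximable $h$, some distribution $Q_h\le e^{tR}\calP$ has $\Pr_{g\sim Q_h}[g(x)\ne h(x)]\le\xi$ for all $x\in\calX$.
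\end{lemma}
\begin{proof}
Take $\calP_0$ with $\calP_0(G_\calD)\ge e^{-R}$ for all realizable $\calD$. The densities of distributions $Q\le e^R\calP_0$ form a convex, weakly compact subset of $L^2(\calP_0)$. Given $\mu$, label it by a concept within $1/12$ of $h$ to obtain $\calD$. Conditioning $\calP_0$ on $G_\calD$ gives such a $Q$ whose expected disagreement with $h$ under $\mu$ is at most $1/3$.

By the minimax theorem, for each finite $F\subseteq\calX$ one such $Q$ has disagreement probability at most $1/3$ at every point of $F$. By weak compactness, one $Q$ works on all of $\calX$. Let $Q_h$ and $\calP$ be the laws of the pointwise majority of $t$ independent draws from $Q$ and $\calP_0$, respectively. Then $Q_h\le e^{tR}\calP$. By Hoeffding's inequality, any odd $t\ge18\ln(1/\xi)$ suffices.
\end{proof}

A \emph{profile} is a continuous increasing bijection $\ell:[0,\infty)\to[0,\infty)$. Apply Lemmas~\ref{lem:list} and~\ref{lem:prior} with $\xi=\alpha\beta/12$, and set
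\[
W=1+3/\beta,\qquad \eta=\frac{e^{-tR}}{12M},\qquad T=\ell^{-1}\big(\ln(W/\eta)\big).
\]
Note that $\ln(W/\eta)=O(R)$. The \emph{smoothed learner} is defined by
\[
x_h=T\cdot\clip(2-3s(h)),\qquad v_h=We^{-\ell(x_h)},\qquad A(S)\ \propto\ \calP+\sum_h(v_h-\eta)Q_h .
\]
The sum is over listed hypotheses. Its coefficients are nonnegative and vanish when $s(h)\le1/3$.

\paragraph{Accuracy.} Take $k\ge1200M/\beta$. The good event of Lemma~\ref{lem:score} fails with probability at most $\beta/3$. On that event some coefficient equals $W-\eta\ge3/\beta$, so the component $\calP$ is chosen with probability at most $\beta/3$. Every other component has expected error at most $2\xi$, so its error exceeds $\alpha$ with probability at most $\beta/6$. Hence the learner is $(\alpha,\beta)$-accurate.

\paragraph{Reduction to Weight Vectors.} Given $S,S'$, let $I$ contain the hypotheses with score above $1/3$ in either sample. Then $|I|\le6M$, so $\calP-\eta\sum_{h\in I}Q_h$ is a nonnegative measure of some mass $v_0\in[1/2,1]$. Consider the kernel that sends the index $0$ to the normalization of this measure and each $h\in I$ to $Q_h$. It maps the probability vectors
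\begin{equation}\label{eq:vec}
\mathbf p=\frac{\big(v_0,(We^{-\ell(x_h)})_{h\in I}\big)}{Z},\qquad
\mathbf q=\frac{\big(v_0,(We^{-\ell(x'_h)})_{h\in I}\big)}{Z'}
\end{equation}
to $A(S)$ and $A(S')$. Here $Z,Z'\in[1/2,1+6MW]$ are the normalizing constants. Therefore
\begin{equation}\label{eq:red}
d(A(S),A(S'))\le d(\mathbf p,\mathbf q),\qquad \|x-x'\|_\infty\le\min\{T,3T\Delta\}.
\end{equation}

\section{Indistinguishability and Differential Privacy}\label{app:dich}

\subsection{The Proof of Proposition~\ref{prop:nested}}

Use the scores with $\xi=\alpha$. Let $W=2/\beta$ and $\gamma=1/(200M)$. Scores within $\gamma$ of the interval $[1/6,1/3]$ exceed $1/7$, so there are at most $7M$ of them. Since $14M\gamma<1/6$, we can choose $\tau=\tau(S)\in[1/6,1/3]$ at distance more than $\gamma$ from every score. Put $U=\{h:s(h)>\tau\}$, so that $|U|\le6M$.

For a parameter $\eta\in(0,1)$, give each $h\in U$ the weight
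\[
w_h=\eta+W\clip(3s(h)-1),
\]
and set $w_h=0$ outside $U$. Give an additional weight $1$ to the all-zero hypothesis. Let $A(S)$ be the resulting measure divided by its total mass $Z\ge1$. The all-zero hypothesis has probability at least $\sigma=1/(1+6M(W+1))$. By Lemma~\ref{lem:score}, the failure probability is at most $400M/k+1/W$, which is at most $\beta$ for large $k$.

Suppose that $\Delta\le\min\{\gamma,\eta/(3W)\}$. No score crosses $\tau$, so $U=\{h:s'(h)>\tau\}$. Thus $U$ and $U'$ are both superlevel sets of $s'$, and one contains the other. By symmetry assume $U\subseteq U'$. For $h\in U$,
\[
w'_h\ge w_h-3W\Delta\ge(1-3W\Delta/\eta)\,w_h .
\]
Since $\clip(3s(h)-1)=0$ outside $U$, every $h\in U'$ has $w'_h\le w_h+\eta+3W\Delta$. Hence $Z'\le Z+6M(\eta+3W\Delta)$, and
\[
A(S')\ge\frac{1-3W\Delta/\eta}{1+6M(\eta+3W\Delta)}\,A(S).
\]
Choose $\eta$ and then a positive $\Delta_0\le\min\{\gamma,\eta/(3W)\}$ so that this factor is at least $1-\delta$ whenever $\Delta\le\Delta_0$. By Lemma~\ref{lem:score}, $\Pr[\Delta>\Delta_0]\le\nu$ for large $k$. All choices depend only on $L,\alpha,\beta,\delta,\nu$. \qed

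\subsection{The Chain Lemma}

Fix $x_0\in\calX$. The two \emph{anchors} are the samples consisting of $n$ copies of $(x_0,0)$ and of $(x_0,1)$. For $\calD$ realized by $c$, let $\calD_0$ be the point mass at $(x_0,c(x_0))$ and let $S_0$ be the corresponding anchor. Every mixture of $\calD_0$ and $\calD$ is realizable. Averaging the posteriors of the two anchors shows that
\begin{equation}\label{eq:anchor}
A(S_0)(G_\calD)\ge e^{-u}\ \text{ for all realizable }\calD\quad\Longrightarrow\quad\Rdim(\calH)\le u+\ln2 .
\end{equation}

\begin{lemma}[Chain Lemma]\label{lem:chain}
Let $A$ be an $n$-sample $(1/4,1/4)$-accurate rule that is $\rho$-indistinguishable on realizable distributions. For every realizable $\calD$ and integer $J\ge2$, there are samples $S_1,\dots,S_J$ such that $A(S_J)(G_\calD)\ge1/2$ and
\[
\bar d(A(S_{i-1}),A(S_i))\le\theta:=32\rho\,e^{10n/J^2}\qquad(1\le i\le J).
\]
The same holds for $J=1$ with $\theta=8\rho\,4^n$.
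\end{lemma}
\begin{proof}
By Markov's inequality, $A(S)(G_\calD)\ge1/2$ with probability at least $1/2$ over $S\sim\calD^n$. It therefore suffices to show that, with probability at least $3/4$, the sample $S$ ends a chain from $S_0$ with the stated dissimilarities. For $J=1$ this follows from Markov's inequality and Proposition~\ref{prop:one}, applied to $\calD_0,\calD$ in both orders. Only their realizable mixture is used.

For $J\ge2$, put $\phi=\pi/(2J)$ and
\[
\calD_i=\cos^2(i\phi)\,\calD_0+\sin^2(i\phi)\,\calD\qquad(0\le i\le J).
\]
By Cauchy--Schwarz at each example $z$,
\[
\sum_z\sqrt{\calD_i(z)\calD_{i+1}(z)}\ge\cos(i\phi)\cos((i+1)\phi)+\sin(i\phi)\sin((i+1)\phi)=\cos\phi\ge e^{-\phi^2},
\]
where we used $\phi\le\pi/4$. This affinity is multiplicative under products. Hence the affinity of $\calD_i^n$ and $\calD_{i+1}^n$ is at least $b:=e^{-2.5n/J^2}$. Note that $\theta=32\rho/b^4$.

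Let $\calS_0=\{S_0\}$. Let $\calS_{i+1}$ contain all $S'$ with $\bar d(A(S),A(S'))\le\theta$ for some $S\in\calS_i$. We show by induction that $\calD_i^n(\calS_i^c)\le b^2/4$. This is clear for $i=0$. Splitting the affinity over $\calS_i$ and its complement gives
\[
b\le\sqrt{\calD_{i+1}^n(\calS_i)}+\sqrt{\calD_i^n(\calS_i^c)},
\]
so $\calD_{i+1}^n(\calS_i)\ge b^2/4$. Every pair in $\calS_i\times\calS_{i+1}^c$ has $\bar d>\theta$. Indistinguishability under $\calD_{i+1}$ now gives
\[
2\rho\ge\theta\cdot\frac{b^2}4\cdot\calD_{i+1}^n(\calS_{i+1}^c),
\]
which completes the induction. Since $\calD_J=\calD$, we obtain $\calD^n(\calS_J)\ge3/4$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:dich}}

\paragraph{Finite Littlestone Dimension Is Necessary.} By regularity and compactness, there is $c\in(0,1)$ with $d(\Ber(p),\Ber(q))\ge c$ whenever $|p-q|\ge1/8$. By data processing, every pair at TV distance above $1/8$ has $d\ge c$. A rule that is $(c/8)$-indistinguishable for $d$ is therefore $(1/4)$-indistinguishable for TV. Apply Lemma~\ref{lem:kkmv} with $\alpha=\beta=1/4$.

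\paragraph{It Is Sufficient When $d$ Is Tolerant.} By Lemma~\ref{lem:pairs}(a) and (b), the rule of Proposition~\ref{prop:nested} satisfies
\[
\E[d(A(S),A(S'))]\le g_1(\delta)+\nu\,g_2(1-\sigma).
\]
Since $\sigma$ does not depend on $\delta$ or $\nu$, conditions (T1) and (T2) let us make this at most $\rho$. The sample size depends only on $d,\alpha,\beta,\rho,L$.

\paragraph{Finite Representation Dimension Is Always Sufficient.} In this case $\Ldim(\calH)$ is finite as well \cite{FX15}. Use the smoothed learner with $\ell(x)=x$. The coordinates of the two vectors in \eqref{eq:vec} differ by factors of at most $\exp(2\|x-x'\|_\infty)$. By \eqref{eq:red} and Lemma~\ref{lem:pairs}(c), for every $\eps>0$,
\[
\E[d(A(S),A(S'))]\le\omega(\eps)+\Pr[6T\Delta>\eps]\;\omega(2T).
\]
The value of $T$ does not depend on $k$. Choose $\eps$ small and then $k$ large, using Lemma~\ref{lem:score}.

\paragraph{It Is Necessary When (T1) Fails.} Randomly replacing $0$ by $*$ shows that $g_1$ is nondecreasing. Hence there is $c\in(0,1)$ with $\bar d(\Ber(p),\Ber(0))\ge c$ for all $p>0$. For $p\in(0,1]$, consider
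\[
\{(p',q)\in[p,1]\times[0,1]:\ \bar d(\Ber(p'),\Ber(q))\le c/2\}.
\]
This set is nonempty, is compact by lower semicontinuity, and has no point with $q=0$. Let $\psi(p)>0$ be the least value of $q$ in it. By data processing, $\bar d(P,Q)\le c/2$ and $P(G)\ge p$ imply $Q(G)\ge\psi(p)$.

Take a $(1/4,1/4)$-accurate rule with $\rho=c/80$, and apply Lemma~\ref{lem:chain} with $J=\lceil10\sqrt n\rceil$. Then $\theta\le32\rho e^{0.1}<c/2$. Walking back along the chain, $A(S_0)(G_\calD)$ is at least the $J$-fold iterate of $\psi$ at $1/2$. This number is positive and independent of $\calD$, so \eqref{eq:anchor} applies.

\paragraph{It Is Necessary When (T2) Fails.} Let $g_2(\delta)=\infty$ with $\delta\in(0,1)$. Take a $(1/4,\beta)$-accurate $\rho$-indistinguishable rule with $\beta=(1-\delta)/5$ and $\rho<1$. Let $P_\calD=\E_{S\sim\calD^n}A(S)$. We claim that some $q>0$ satisfies
\begin{equation}\label{eq:tour}
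P_\calD(G_{\calD'})+P_{\calD'}(G_\calD)\ge q\qquad\text{for all realizable }\calD,\calD'.
\end{equation}

Suppose that $\calD,\calD'$ violate \eqref{eq:tour} for a given $q$. By Proposition~\ref{prop:one}, four applications of Markov's inequality and a union bound, there are $S,S'$ with
\begin{gather*}
d(A(S),A(S'))\le5\cdot4^n,\qquad A(S)(G_{\calD'})+A(S')(G_\calD)\le5q,\\
A(S)(G_\calD)\ge\delta,\qquad A(S')(G_{\calD'})\ge\delta .
\end{gather*}
Map $G_\calD\setminus G_{\calD'}$ to $0$, map $G_{\calD'}\setminus G_\calD$ to $1$, and map all other hypotheses to $*$. If violations exist for arbitrarily small $q$, a subsequence of the image pairs converges to $(E^0_{\delta_0},E^1_{\delta_1})$ with $\delta_0,\delta_1\ge\delta$. By data processing and lower semicontinuity, $d$ is at most $5\cdot4^n$ at this limit. Replacing $y\in\{0,1\}$ by $*$ with probability $1-\delta/\delta_y$ then gives $g_2(\delta)\le5\cdot4^n$. This contradiction proves \eqref{eq:tour}.

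Now fix a finite family of realizable distributions. The matrix with entries $P_\calD(G_{\calD'})-P_{\calD'}(G_\calD)$ is antisymmetric, so its zero-sum game has value $0$. Hence some distribution $\pi$ on the family satisfies
\[
\E_{\calD\sim\pi}\big[P_\calD(G_{\calD'})-P_{\calD'}(G_\calD)\big]\ge0
\]
for every $\calD'$ in the family. Adding \eqref{eq:tour}, the prior $\calP=\E_{\calD\sim\pi}P_\calD$ has $\calP(G_{\calD'})\ge q/2$ for each such $\calD'$.

Finally, $\{0,1\}^\calX$ is compact and metrizable. Each $G_\calD$ is closed, because $\err_\calD$ is continuous when $\calX$ is countable. The sets $\{\calP:\calP(G_\calD)\ge q/2\}$ are therefore closed in the weakly compact space of priors. We showed that they have the finite intersection property. So one prior belongs to all of them, and $\Rdim(\calH)\le\ln(2/q)$. \qed

\section{The Proof of Theorem~\ref{thm:rates}}\label{app:rates}

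The first row was proved in Appendix~\ref{app:dich}, since the truncation of a tolerant measure is tolerant. We treat the other rows. For probability vectors and $1<a<\infty$, write $H_a=\sum_i\mathbf p_i^a\mathbf q_i^{1-a}$. Then $D_a=\frac{\ln H_a}{a-1}$ and $\chi^2=H_2-1$.

\subsection{Lower Bounds}

Suppose that $P(G)=e^{-u}$ and $Q(G)=e^{-u'}$. Applying data processing to the indicator of $G$ gives
\begin{equation}\label{eq:steps}
u'\le(\KL(P\|Q)+1)\,e^u,\qquad u'\le\tfrac a{a-1}\,u+D_a(P\|Q),\qquad u'\le u+D_\infty(P\|Q).
\end{equation}
The first inequality uses $\KL(\Ber(p)\|\Ber(q))\ge p\ln(1/q)-\ln2$. The second keeps only the term of $G$ in $H_a$.

Take a chain from Lemma~\ref{lem:chain} and let $u_i=-\ln A(S_i)(G_\calD)$. Then $u_J\le\ln2$, and \eqref{eq:steps} bounds $u_{i-1}$ in terms of $u_i$. By \eqref{eq:anchor}, a bound on $u_0$ that is uniform in $\calD$ bounds $R$ up to an additive constant.

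\paragraph{KL and $\chi^2$.} Use $J=1$, so that $\theta\le4^n$. For KL we get $u_0\le2(4^n+1)$, and hence $n=\Omega(\log R)$. For $\chi^2$, the identity $D_2=\ln(1+\chi^2)$ gives $u_0\le2\ln2+\ln(1+4^n)$, and hence $n=\Omega(R)$.

\paragraph{R\'enyi Divergence.} Use $J=\lceil2n^{1/3}\rceil$, so that $\theta\le\exp(O(n^{1/3}))$. Then
\[
u_0\le\big(\tfrac a{a-1}\big)^J(\ln2+J\theta)\le\exp(O(n^{1/3})),
\]
and hence $n=\Omega(\log^3R)$.

\paragraph{Truncated Measures and $D_\infty$.} Use $J=\lceil10\sqrt n\rceil$. Since $\rho\le1/40$, we have $\theta<1$. The untruncated divergence is therefore below $1$ at every step.
\begin{itemize}
\item For KL, $u_{i-1}\le2e^{u_i}$, so $\log^*R=O(\sqrt n)$.
\item For $D_a$, $u_{i-1}\le\frac a{a-1}u_i+1$, so $\log R=O(\sqrt n)$. This also covers $\chi^2$, since $D_2\le\chi^2$.
\item For $D_\infty$, $u_{i-1}\le u_i+1$, so $R=O(\sqrt n)$.
\end{itemize}
The last bound also holds for untruncated $D_\infty$, which is a stronger requirement.

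\subsection{Upper Bounds}

Fix $d$ and a profile $\ell$. Let $\Psi(y)$ be the supremum of $d(\mathbf p,\mathbf q)$ over all vectors of the form \eqref{eq:vec} with $|I|\le6M$, $v_0\in[1/2,1]$, $x,x'\in[0,\infty)^I$ and $\|x-x'\|_\infty\le y$. The function $\Psi$ is nondecreasing and does not depend on $R$.

\begin{lemma}\label{lem:profile}
Suppose that (i) $\Psi(y)\to0$ as $y\to0$, and (ii) $\Psi(y)\le Be^{By^2}$ for some constant $B$ and all $y$. Then the smoothed learner is $(\alpha,\beta)$-accurate and $\rho$-indistinguishable with $O(1+T^2)$ samples, where $T=\ell^{-1}(O(R))$.
\end{lemma}
\begin{proof}
Take $k=\lceil C(1+T^2)\rceil$ with $C\ge1200M/\beta$. Accuracy was shown in Appendix~\ref{app:smooth}. By Lemma~\ref{lem:score}, $3T\Delta$ is stochastically dominated by $Y/\sqrt C$, where $Y=3\sqrt{2M}+3\sqrt\Gamma$ and $\Gamma$ is exponential with mean $1$. By \eqref{eq:red},
\[
\E[d(A(S),A(S'))]\le\E\Psi(Y/\sqrt C).
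\]
The right side does not depend on $R$ or $\calD$. It is finite for large $C$ by (ii). By (i) and dominated convergence, it tends to $0$ as $C\to\infty$.
\end{proof}

For $D_\infty$ and its truncation, take $\ell(x)=x$. Then $\Psi(y)\le2y$, and Lemma~\ref{lem:profile} gives $O(R^2)$ samples.

For the remaining measures we bound one coordinate at a time. Recall that $Z,Z'\in[1/2,1+6MW]$. Coordinate $0$ contributes at most a constant to KL and to $H_a$. A coordinate with $x_h=x$ contributes at most a constant times
\[
\Lambda(x,y)=
\begin{cases}
e^{-\ell(x)}\,(1+\ell(x+y))&\text{to }\KL,\\
\exp\big((a-1)\ell(x+y)-a\ell(x)\big)&\text{to }H_a .
\end{cases}
\]

We claim that (i) holds whenever $\Lambda(x,1)\to0$ as $x\to\infty$. Given $\eps>0$, choose $X$ so that, for $y\le1$, the coordinates with $x_h>X$ contribute at most $\eps$ in total. The function $e^{-\ell}$ is uniformly continuous, so $Z'/Z\to1$ uniformly as $y\to0$. Since $\ell$ is uniformly continuous on $[0,X+1]$, the likelihood ratios at all other coordinates tend to $1$ uniformly. Hence $\KL\le\eps+o(1)$, or $H_a\le1+\eps+o(1)$, respectively. This proves the claim. For truncated measures, (ii) is automatic.

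It remains to choose the profiles. Put $\kappa=\ln\frac{a-1/2}{a-1}>0$.

\paragraph{$\chi^2$.} Take $\ell(x)=x^2$. Then $\Lambda(x,y)=\exp((x+y)^2-2x^2)\le e^{2y^2}$, and $\Lambda(x,1)\to0$. Both conditions hold, and $T^2=O(R)$.

\paragraph{KL.} Take $\ell(x)=e^{x^2}-1$. Then $\Lambda(x,y)\le\exp(1+2x^2-e^{x^2})\,e^{2y^2}$. The first factor is bounded and tends to $0$. Both conditions hold, and $T^2=O(\log R)$.

\paragraph{R\'enyi Divergence.} Take $\ell(x)=\exp(x^{2/3})-1$. If $(x+y)^{2/3}-x^{2/3}\le\kappa$, then
\[
\ln\Lambda(x,y)\le1-\tfrac12\exp(x^{2/3}).
\]
For $y=1$ this case applies to all large $x$, which gives (i). In the other case, concavity gives $\kappa x^{1/3}\le y$. Thus $(x+y)^{2/3}\le y^2/\kappa^2+y^{2/3}$, and
\[
\ln\Lambda(x,y)\le1+a\exp\big(y^2/\kappa^2+y^{2/3}\big).
\]
Since $D_a=\ln H_a/(a-1)$, the two bounds give (ii). Here $T^2=O(\log^3R)$.

\paragraph{Truncated R\'enyi and $\chi^2$.} Take $\ell(x)=e^{\kappa x}-1$, with $a=2$ for $\chi^2$. Then $\ln\Lambda(x,1)=1-\frac12e^{\kappa x}\to-\infty$, and $T^2=O(\log^2R)$.

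\paragraph{Truncated KL.} Let $z_0=0$, $z_1=1$ and $z_{i+2}=z_{i+1}+e^{z_i/2}$. Let $\ell$ interpolate linearly between the values $\ell(i)=z_i$. We have $z_i\ge i$ and $z_{i+2}\le1+(i+1)e^{z_i/2}$. For $x\in[i,i+1]$,
\[
\Lambda(x,1)\le e^{-z_i}(1+z_{i+2})\le(i+3)e^{-i/2},
\]
which tends to $0$. Since $z_i\to\infty$ and $z_{i+2}\ge e^{z_i/2}$, we have $T=O(\log^*R)$. Lemma~\ref{lem:profile} gives $O((\log^*R)^2)$ samples. \qed

\end{document}
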